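# Cooperative output regulation for networks of parabolic systems with measurable parameters, and its sharp cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooperative output regulation is studied for heterogeneous networks of boundary controlled one-dimensional parabolic agents with anti-collocated outputs and space- and time-varying coefficients that are known in advance. The existing solution needs Gevrey regularity of order less than two in time. Here the coefficients of the PDEs and of the boundary conditions are only bounded and measurable, so the regulator equations may have no solution. We assume that the leader reaches every agent, that the disturbances are uniformly observable, and that their feedthrough to the outputs is bounded and uniformly continuous. A linear regulator is constructed whose estimation and stabilization errors vanish after a fixed time. From then on the output error, relative to the exogenous state, obeys any prescribed positive nonincreasing bound. For Sobolev and Gevrey classes in time, the worst-case control effort for accuracy $\epsilon$ is determined to leading order in the exponent, with the sharp constant in the Gevrey case. Bounded effort suffices for all such agents of Gevrey order two, radius $R$ and diffusivity $\lambda$ if and only if $8\lambda R>1$. Regulation is then exact after a fixed time. The lower bounds come from a rod with a periodic Robin coefficient.

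## 1 Introduction

Heaters, reactors and battery cells that operate in a network are naturally modelled as agents with parabolic dynamics. Their coefficients follow the operating conditions and can change abruptly, for instance when a fan is switched on. The *cooperative output regulation problem* asks that all outputs follow a leader despite local disturbances, although only some agents receive the leader's signal. For finite-dimensional agents it is solved by combining a distributed observer with local regulators [4, 5].

Deutscher [1] carried this design over to parabolic agents with space- and time-varying coefficients, extending the time-invariant theory of [2]. His theorem assumes Gevrey regularity of order $\alpha<2$ in time, which makes the series for the backstepping kernels and for the regulator equations converge. Later work treats robust regulation and synchronization for parabolic equations with time-invariant coefficients [3, 6, 7]. Time-varying regulation theory covers periodic infinite-dimensional systems [8], and finite-dimensional systems with time-varying parameters or non-smooth signals [9, 10]. For stabilization alone, the Gevrey condition has been removed for reaction coefficients of special structure [11]. We know of no regulation result for the agents of [1] beyond Gevrey order $\alpha<2$.

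The closest results on open-loop tracking concern the heat equation with constant coefficients. Davron and Lissy [12] characterize its exactly trackable outputs as a space of Gevrey order two. Their critical radius corresponds to $8\lambda R=1$ in the notation below. Bárcena-Petisco and Zuazua [13] bound the cost of approximate tracking on a finite horizon from above; see also [14] for moving targets. For the heat equation a rough reference can be smoothed and then tracked exactly. A rough coefficient is harder to handle, since it multiplies a state that grows rapidly as the accuracy increases.

This paper improves the main theorem of [1] in three ways. The coefficients are known in advance, the leader reaches every agent, and the disturbances are uniformly observable. We show that the last condition is implied by the disturbance observer of [1].

1. **No time regularity is needed** in the PDE or the boundary conditions. Only the disturbance feedthrough to the output must be uniformly continuous. The error dynamics are uniformly stable and vanish after a fixed time, and the output error decays at any prescribed rate (Theorem 8).
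2. **The range of bounded control is determined.** It extends to Gevrey order two with $8\lambda R>1$, where the output error vanishes identically after a fixed time. For $8\lambda R\le1$ there is an agent that no bounded input regulates (Theorems 8 and 9).
3. **Outside this range the cost is determined** for Sobolev and Gevrey classes, in the worst case over each class. For measurable coefficients and a feedthrough of Hölder exponent $1/2$, accuracy $\epsilon$ costs $\exp(\Theta(1/\epsilon))$.

The main step is to impose the output condition of the regulator equations only at low temporal frequencies. Frequency truncation is a classical regularization of the sideways heat equation [15]. Absorbing a bounded potential in an exponentially weighted space follows the construction of complex geometrical optics solutions [16], and computing a non-causal feedforward by iteration goes back to stable inversion [17]. We combine these ideas and then cut the resulting solutions into pulses of bounded duration. The large feedforward gains then do not enter the error dynamics. The finite-time observers use a known principle (see, e.g., [18]), and null controllability is taken from [19].

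Section 2 states the problem. Sections 3 to 5 design the reference observer, the local regulator and the disturbance observer. Section 6 contains the main theorem, and Section 7 an example that proves the lower bounds. Longer proofs are in the appendix.

*Notation and definitions.* Dots and primes denote derivatives in $t$ and $z$. The norm of $L^2(0,1)$ is $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm. Constants $C$ may depend on the system and on fixed design constants, but not on times, indices, the level $\tau$ or the prescribed accuracy. We use the spaces $\mathcal B$ of functions on $\mathbb R$ with finite norm $\|f\|_{\mathcal B}=\sup_j\varpi_j\|f^{(j)}\|_\infty$, where

- $\mathcal B=W^{s,\infty}$, $s\in\mathbb N_0$, has $\varpi_j=1$ for $j\le s$, and higher derivatives are omitted;
- $\mathcal B=G_{\alpha,R}$, $\alpha\ge2$, $R>0$, has $\varpi_j=R^j/(j!)^\alpha$.

A function with uniform Gevrey bounds of order less than two lies in $G_{2,R}$ for every $R$.

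## 2 Problem formulation

For $i=1,\dots,N$, $z\in(0,1)$ and $t>t_0\ge0$, consider the agents

$$
\begin{aligned}
\dot x_i&=\lambda_ix_i''+a_i(z,t)x_i+g_{1,i}^\top(z,t)d_i,\\
x_i'(0,t)&=q_i(t)x_i(0,t)+g_{2,i}^\top(t)d_i,\\
x_i'(1,t)&=q_i^\ell(t)x_i(1,t)+b_iu_i+g_{3,i}^\top(t)d_i,\\
y_i&=c_ix_i(0,t)+g_{4,i}^\top(t)d_i,\qquad \eta_i=c_{m,i}x_i(1,t),
\end{aligned}\tag{1}
$$

with $\lambda_i>0$ and $b_i,c_i,c_{m,i}\neq0$. This is the normalized form used in [1]. The signal $\eta_i$ is measured, while the controlled output $y_i$ is not. Solutions are weak solutions with initial state in $L^2(0,1)$ and $u_i\in L^2_{\rm loc}$. The reference and the disturbances are generated by the known models

$$
\dot w=Sw,\quad r=p^\top w,\qquad \dot v_i=S_iv_i,\quad d_i=P_iv_i,\tag{2}
$$

where $(p^\top,S)$ is observable. No spectral condition is imposed on $S$ or $S_i$. Put $\theta_i=\operatorname{col}(w,v_i)$. The leader is node $0$ of a fixed communication digraph.

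**(A1)** The coefficients are known for all $t\in\mathbb R$. The functions $a_i,q_i,q_i^\ell,g_{1,i},g_{2,i},g_{3,i}$ are bounded and measurable, and $g_{4,i}$ is bounded and uniformly continuous.

**(A2)** There is a directed path from node $0$ to every agent.

**(A3)** There are $h,C>0$ such that, for all $t\ge0$, every solution of (1), (2) on $[t,t+h]$ with $u_i=0$ satisfies $|v_i(t)|\le C\|\eta_i\|_{L^2(t,t+h)}$.

Since $h$ may be increased, a common value is used for all agents. It is also the sampling period, and $I_k=[kh,(k+1)h)$. Coefficients given only for $t>0$ can be multiplied by a Gevrey step function. This alters them on an arbitrarily short initial interval and preserves the classes below.

The goal is a stabilizing regulator with $e_{y_i}=y_i-r\to0$ for all initial conditions. The speed of convergence is specified by an *accuracy profile*, which is any nonincreasing function $\epsilon_i:\mathbb R\to(0,1]$.

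The quantitative statements use the following classes. An agent is *of class $\mathcal B$* if $a_i(z,\cdot)$ and $g_{1,i}(z,\cdot)$ are bounded in $\mathcal B$ uniformly in $z$, and $q_i,g_{2,i},g_{4,i}\in\mathcal B$. For $\mathcal B=W^{s,\infty}$ we also require $g_{4,i}^{(s)}$ to be uniformly Hölder continuous with exponent $1/2$. Nothing further is asked of $q_i^\ell$ and $g_{3,i}$. For $G_{\alpha,R}$ and $\lambda=\lambda_i$, set

$$
K_*=(2\lambda R\,\alpha^\alpha)^{-1/2},\qquad\text{so that } K_*=(8\lambda R)^{-1/2}\text{ for }\alpha=2.
$$

**Table 1.** Control effort $\Gamma(\epsilon)$ for accuracy $\epsilon$. The design and its constants may depend on $K$.

| Class | $\Gamma(\epsilon)$ | Valid for |
|---|---|---|
| $W^{s,\infty}$ | $C\exp(K\epsilon^{-1/(2s+1)})$ | some $K$ |
| $G_{\alpha,R}$, $\alpha>2$ | $C\exp\big(K(\log\frac1\epsilon)^{\alpha/2}\big)$ | every $K>K_*$ |
| $G_{2,R}$, $8\lambda R\le1$ | $C\epsilon^{1-K}$ | every $K>K_*$ |
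| $G_{2,R}$, $8\lambda R>1$ | $C$ | all $\epsilon$, including $\epsilon\equiv0$ |

## 3 Design of the cooperative reference observer

By (A2) there is a spanning tree rooted at node $0$. Let $\operatorname{pa}(i)$ be the parent of agent $i$, and put $\hat w_0=w$. As in [1], only the scalar signals $\hat r_i=p^\top\hat w_i$ are transmitted. On each $I_k$, agent $i$ integrates $\dot{\hat w}_i=S\hat w_i$ and records the innovation $\hat r_{\operatorname{pa}(i)}-\hat r_i$. At time $(k+1)h$ it adds to $\hat w_i$ the correction

$$
Q^{-1}\int_{I_k}e^{S^\top(t-(k+1)h)}p\,(\hat r_{\operatorname{pa}(i)}-\hat r_i)\,dt,\qquad Q=\int_{-h}^0e^{S^\top t}pp^\top e^{St}dt.\tag{3}
$$

**Theorem 1 (Cooperative reference observer).** *Assume (A2) and let $nh>t_0$. For all initial values, $\hat w_i(t)=w(t)$ for $t\ge(n+N)h$ and $i=1,\dots,N$.*

*Proof.* Observability makes $Q$ invertible. On $I_k$ with $k\ge n$, the difference $\hat w_{\operatorname{pa}(i)}-\hat w_i$ solves the leader's equation. Hence (3) equals its left limit at $(k+1)h$, and the update replaces $\hat w_i$ by the left limit of $\hat w_{\operatorname{pa}(i)}$. By induction, an agent at depth $l\le N$ is exact from $(n+l)h$ on. ∎

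## 4 Local state feedback regulator

The agent index is dropped in this section and the next. Define

$$
\Sigma=\operatorname{diag}(S,S_i),\quad f=[\,0\;\;g_1^\top P\,],\quad g=[\,0\;\;g_2^\top P\,],\quad \rho=c^{-1}[\,p^\top\;\;-g_4^\top P\,].
$$

Then $\dot\theta=\Sigma\theta$ and $e_y=c\,(x(0,t)-\rho\theta)$. Extend $a$ and $f$ by zero to $z\in(0,2)$. For row vectors $X(z,t)$ put

$$
\mathcal DX=\dot X+X\Sigma-\lambda X''-aX,\qquad [X]=\sup_t\big(\|X(\cdot,t)\|+\|X'(1,\cdot)\|_{L^2(t,t+1)}\big).
$$

The first lemma collects known facts about the system

$$
\dot x=\lambda x''+ax+\tilde f,\qquad x'(0,t)=qx(0,t)+\tilde g,\qquad x'(1,t)=U.\tag{4}
$$

**Lemma 2 (Basic estimates).** *Assume (A1). Consider (4) on $I=(t',t'+L)$, and let $D=\sup_I\|\tilde f\|+\sup_I|\tilde g|+\|U\|_{L^2(I)}$. With constants that depend on $L$ but not on $t'$, the following hold.*

*(a) There is a unique solution, and $\sup_I\|x\|+\|x\|_{L^2(I;H^1)}\le C(\|x(t')\|+D)$. The same is true with a bounded Robin term at $z=1$.*

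*(b) $|x(0,t)|\le C\big((t-t')^{-1/4}\|x(t')\|+D\big)$ for $t\in I$.*

*(c) There is a linear map $\mathcal K:L^2(0,1)\to L^2(I)$ of norm at most $C$ such that $U=\mathcal Kx(t')$ and $\tilde f=\tilde g=0$ give $x(t'+L)=0$.*

*(d) If $\tau\ge2$ and $|X|+|\mathcal DX|\le e^{\tau z}$ on $(0,2)\times\mathbb R$, then $[X]\le C\tau e^\tau$.*

We write $\mathcal K_k$ for the map in (c) on $I_k$. The *regulator equations* for a steady state $x=\Pi\theta$ consist of

$$
\mathcal D\Pi=f,\qquad \Pi'(0,t)=q\Pi(0,t)+g,\tag{5}
$$

and the output condition $\Pi(0,t)=\rho(t)$. Section 7 shows that they can be unsolvable. We therefore keep (5) and relax the output condition.

**Lemma 3 (Relaxed regulator equations).** *Assume (A1). There are $\tau_0\ge2$, a continuous function $E(\tau)$ that decreases strictly to $0$, and solutions $\Pi_\tau$ of (5) on $(0,2)\times\mathbb R$ such that, for $\tau'\ge\tau\ge\tau_0$,*

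$$
|\Pi_\tau|\le Ce^{\tau z},\qquad |\Pi_\tau(0,t)-\rho(t)|\le E(\tau),\qquad |\Pi_{\tau'}-\Pi_\tau|\le CE(\tau)e^{\tau'z}.\tag{6}
$$

*For class $W^{s,\infty}$ one can take $E(\tau)=C\tau^{-2s-1}$. For class $G_{\alpha,R}$ and any $K'>K_*$ one can take $E(\tau)=C\exp(-(\tau/K')^{2/\alpha})$.*

Cutting off such a solution in time creates a source of size $e^{\tau z}$. The next lemma removes this source within a time that does not depend on $\tau$, with a bounded effect on the output.

**Lemma 4 (Localized correction).** *Assume (A1). There is $L>0$ with the following property. Let $\tau\ge\tau_0$ and $k\in\mathbb Z$, and let $\tilde f$ be measurable on $(0,2)\times\mathbb R$ with $|\tilde f|\le e^{\tau z}1_{I_k}(t)$. Then there is $Z$ on $(0,1)\times\mathbb R$, vanishing for $|t-kh|\ge L$, such that*

$$
\mathcal DZ=\tilde f,\qquad Z'(0,t)=qZ(0,t),\qquad |Z(0,t)|\le C,\qquad [Z]\le C\tau e^\tau .
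$$

Lemmas 2 to 4 are proved in the appendix. Let $H_k(t)$ be zero for $t\le kh$, one for $t\ge(k+1)h$, and affine in between. The functions $\beta_k=H_k-H_{k+1}$ form a partition of unity. Fix an integer $m$, common to all agents, with $mh>L+2h$.

**Theorem 5 (Local feedforward).** *Assume (A1). There is a nonincreasing function $\Gamma:(0,1]\to[1,\infty)$ with the following property. For every accuracy profile $\epsilon$ there are pulses $X_k$, $k\in\mathbb Z$, vanishing for $|t-kh|\ge mh$, such that*

$$
\mathcal DX_k=\beta_kf,\qquad X_k'(0,t)=qX_k(0,t)+\beta_kg,\tag{7}
$$

$$
|X_k(0,t)|\le C,\qquad \Big|\sum_kX_k(0,t)-\rho(t)\Big|\le\frac{\epsilon(t)}{|c|},\qquad [X_k]\le\Gamma\big(\epsilon((k+m+1)h)\big).\tag{8}
$$

*For an agent of class $\mathcal B$, $\Gamma$ can be chosen as in Table 1. In the last row of the table, $\epsilon\equiv0$ is allowed.*

*Proof.* Define $\tau_j$ by $E(\tau_j)=2^{-j}E(\tau_0)$. Put $Y^0=\Pi_{\tau_0}$ and $Y^j=\Pi_{\tau_j}-\Pi_{\tau_{j-1}}$ for $j\ge1$. By (6), $|Y^j|\le C2^{-j}e^{\tau_jz}$. Apply Lemma 4 at level $\tau_j$ to a multiple of $-\dot H_kY^j$. This gives $Z_k^j$ with $\mathcal DZ_k^j=-\dot H_kY^j$. Together with Lemma 2(d),

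$$
|Z_k^j(0,t)|\le C2^{-j},\qquad [Z_k^j]+[Y^j]\le C2^{-j}\tau_je^{\tau_j}.
$$

For a constant $C_1\ge1$ fixed below, let $J(\epsilon)$ be the least integer $J\ge0$ with $C_12^{-J}\le\epsilon$. The sequence $J_k=J(\epsilon((k+m+1)h))$ is nondecreasing. Set

$$
X_k=\beta_k\Pi_{\tau_{J_k}}+\sum_{j=0}^{J_k}\big(Z_k^j-Z_{k+1}^j\big).
$$

The corrections cancel the term $\dot\beta_k\Pi_{\tau_{J_k}}$, which proves (7). The support property and the first bound in (8) are immediate. The third bound holds with

$$
\Gamma(\epsilon)=C\sum_{j=0}^{J(\epsilon)}2^{-j}\tau_je^{\tau_j}.\tag{9}
$$

Summation over $k$ gives

$$
\sum_kX_k(0,t)-\rho=\sum_k\Big(\beta_k\big(\Pi_{\tau_{J_k}}(0,t)-\rho\big)+\sum_{J_{k-1}<j\le J_k}Z_k^j(0,t)\Big).
$$

Only the at most $2m$ indices with $|t-kh|<mh$ contribute. Each contributes at most $C2^{-J_{k-1}}\le CC_1^{-1}\epsilon((k+m)h)\le CC_1^{-1}\epsilon(t)$. A large $C_1$ gives the second bound in (8).

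It remains to evaluate (9), using $2^{J(\epsilon)}\le2C_1/\epsilon$. For $W^{s,\infty}$ we have $\tau_j=\tau_02^{j/(2s+1)}$. For $G_{\alpha,R}$ we have $\tau_j=K'(j\log2+C)^{\alpha/2}$, where $K_*<K'<K$. The bound $\Gamma\le C\tau_Je^{\tau_J}$ gives the first two rows of Table 1.

For $\alpha=2$ the terms in (9) are at most $C(j+1)2^{(K'-1)j}$, which gives the third row. If $K_*<1$, choose $K'<1$. Then the series converges, and one may take $J_k=\infty$ for all $k$. The limit $\Pi=\sum_jY^j$ satisfies $\Pi(0,t)=\rho(t)$, and the corrections cancel in $\sum_kX_k$. This gives the last row. ∎

## 5 Local disturbance observer

The next lemma relates (A3) to the design in [1].

**Lemma 6 (Observability).** *Assume (A1), and consider solutions of (1), (2) with $u=0$.*

*(a) For every $L>0$, $\|x(t+L)\|\le C_L\big(|v(t)|+\|\eta\|_{L^2(t,t+L)}\big)$.*

*(b) Let $S_i$ have no eigenvalue with negative real part. Suppose that there is an observer which, when started from zero at any time $t\ge0$, satisfies for all $L>0$*

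$$
|(v-\hat v)(t+L)|\le Ce^{-\mu L}(\|x(t)\|+|v(t)|),\qquad |\hat v(t+L)|\le C_L\|\eta\|_{L^2(t,t+L)},
$$

*with $\mu>0$. Then (A3) holds.*

*Proof.* (a) Apply Lemma 2(c) with time reversed. This gives a solution of $-\dot\psi=\lambda\psi''+a\psi$, $\psi'(0,\cdot)=q\psi(0,\cdot)$, $\psi'(1,\cdot)=U$ with $\psi(t+L)=x(t+L)$ and $\psi(t)=0$. Moreover $\|U\|_{L^2}+\|\psi\|_{L^2H^1}\le C_L\|x(t+L)\|$. Green's formula yields

$$
\|x(t+L)\|^2=\int_t^{t+L}\!\Big(\langle g_1^\top d,\psi\rangle+\lambda\big[(q^\ell x(1)+g_3^\top d)\psi(1)-x(1)U-g_2^\top d\,\psi(0)\big]\Big)dt',
$$

where the arguments $0$ and $1$ refer to $z$. The Cauchy–Schwarz inequality gives (a).

(b) Start the observer at $t+1$ and use (a) on $[t,t+1]$. Then

$$
|v(t+1+L)|\le C_L\|\eta\|_{L^2(t,t+1+L)}+Ce^{-\mu L}|v(t)|.
$$

The spectral assumption gives $|v(t)|\le C(1+L)^{\dim v}|v(t+1+L)|$. For large $L$ the term with $e^{-\mu L}$ can be absorbed. ∎

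A uniformly exponentially convergent observer with bounded gains, as in [1], has both properties in (b). Thus (A3) does not add to the requirements there. Conversely, it yields an observer that converges in finite time.

By (A3) and Lemma 6(a), the map that sends $\eta|_{I_k}$ to $(x,v)((k+1)h)$ is well defined and bounded on the measurements of solutions with $u=0$, uniformly in $k\ge0$. Extend it by continuity to their closure in $L^2(I_k)$, and by zero to the orthogonal complement. Call the extension $\mathcal L_k$.

On $I_k$, the *local disturbance observer* $(\hat x,\hat v)$ is a copy of (1) and of the disturbance model, driven by the same input $u$. It records the innovation $\eta-c_m\hat x(1,\cdot)$. At time $(k+1)h$ it adds $\mathcal L_k(\eta-c_m\hat x(1,\cdot))$ to its state.

**Theorem 7 (Local disturbance observer).** *Assume (A1) and (A3), and let $nh>t_0$. For all initial values and inputs, $(\hat x,\hat v)=(x,v)$ for $t\ge(n+1)h$.*

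*Proof.* Between updates, $(x-\hat x,v-\hat v)$ solves (1), (2) with $u=0$, and the innovation is its measurement. The update at the end of a full interval therefore sets it to zero. ∎

## 6 Cooperative output feedback regulator

Each pulse is driven by its own estimate of $\theta_i$. At time $(k-m)h$, after the observer updates, agent $i$ creates the copy $\hat\theta_{i,k}=\operatorname{col}(\hat w_i,\hat v_i)$. It propagates this copy by $\dot{\hat\theta}_{i,k}=\Sigma_i\hat\theta_{i,k}$ and discards it at time $(k+m)h$. The reference state and the control are

$$
\begin{aligned}
x_i^*&=\sum_kX_{i,k}\hat\theta_{i,k},\qquad U_i|_{I_k}=\mathcal K_{i,k}\big((\hat x_i-x_i^*)(kh)\big),\\
b_iu_i&=(x_i^*)'(1,t)+U_i-\frac{q_i^\ell}{c_{m,i}}\eta_i-g_{3,i}^\top P_i\hat v_i .
\end{aligned}\tag{10}
$$

This regulator is linear, and it is causal in the measured and transmitted signals.

The *closed-loop error state* $x_{\rm co}$ collects, for all agents, the differences $w-\hat w_i$, $v_i-\hat v_i$, $x_i-\hat x_i$, $x_i-x_i^*$, and $\theta_i-\hat\theta_{i,k}$ for the current copies. It also contains the innovations recorded since the last sampling instant and the unused part of the current $U_i$. Its norm is the product of the Euclidean and $L^2$ norms. All initial values of the regulator are arbitrary.

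**Theorem 8 (Cooperative output regulation).** *Assume (A1)–(A3). There are constants $M,T$ and nonincreasing functions $\Gamma_i$ such that, for all accuracy profiles $\epsilon_i$, all $t_0\ge0$ and all initial values, the regulator (10) has the following properties.*

*(i) $\|x_{\rm co}(t)\|\le M\|x_{\rm co}(t_0)\|$ for $t\ge t_0$, and $x_{\rm co}(t)=0$ for $t\ge t_0+T$. In particular, the error dynamics are uniformly exponentially stable at every rate.*

*(ii) For $t>t_0$,*

$$
|e_{y_i}(t)|\le\epsilon_i(t)|\theta_i(t)|+M(t-t_0)^{-1/4}\|x_{\rm co}(t_0)\|\,1_{\{t<t_0+T\}} .
$$

*(iii) For $t\ge t_0+T$,*

$$
\|x_i(t)\|+\|u_i\|_{L^2(t,t+1)}\le\Gamma_i\big(\epsilon_i(t+T)\big)|\theta_i(t)| .
$$

*If agent $i$ is of class $\mathcal B$, then $\Gamma_i$ can be chosen as in Table 1. If it is of class $G_{2,R}$ with $8\lambda_iR>1$, then $\epsilon_i\equiv0$ is allowed, $\Gamma_i$ is constant, and $y_i(t)=r(t)$ for $t\ge t_0+T$.*

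The proof is in the appendix. The choice $\epsilon_i(t)=\min\{1,e^{-(\mu+\|\Sigma_i\|)t}\}$ gives $e_{y_i}(t)=O(e^{-\mu t})$ for any prescribed $\mu>0$. So (A1)–(A3) alone imply cooperative output regulation.

We read the bounds on coefficients and gains in [1] as uniform in time, as its uniform stability estimates require. Its agents then satisfy (A1)–(A3) and fall into the last row of Table 1. For them, Theorem 8 replaces exponential convergence by exact regulation after a fixed time.

As in [1], statement (i) concerns the error state. The physical state also contains $x_i^*$, whose gain may grow as $\epsilon_i(t)\to0$. The next section shows that this growth cannot be avoided in general.

## 7 Example

Consider a rod with a time-varying Robin coefficient and a constant set point:

$$
\dot x=\lambda x'',\qquad x'(0,t)=q(t)x(0,t),\qquad x'(1,t)=u,\qquad y=x(0,t),\qquad r=1.\tag{11}
$$

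There is no disturbance, so (A3) is void and Theorem 8 applies. Let $\Gamma_*(\epsilon)$ be the infimum of $\|u\|_{L^2(I)}$ over all intervals $I$ of length $4\pi$ and all solutions on $I$ with $|y-1|\le\epsilon$ on $I$. This quantity bounds the effort of every regulator from below, including nonlinear ones with full information.

**Theorem 9 (Lower bounds).** *Let $\lambda>0$, and let $\mathcal B$ be a class from the first three rows of Table 1. There is a real $2\pi$-periodic $q\in\mathcal B$ such that $\Gamma_*(\epsilon)\to\infty$ as $\epsilon\to0$. Moreover, for all sufficiently small $\epsilon$:*

*(a) if $\mathcal B=W^{s,\infty}$, then $\Gamma_*(\epsilon)\ge\exp(K\epsilon^{-1/(2s+1)})$ for some $K>0$;*

*(b) if $\mathcal B=G_{\alpha,R}$ with $\alpha>2$, then $\Gamma_*(\epsilon)\ge\exp(K(\log\frac1\epsilon)^{\alpha/2})$ for each fixed $K<K_*$;*

*(c) if $\mathcal B=G_{2,R}$ with $8\lambda R\le1$, then $\Gamma_*(\epsilon)\ge\epsilon^{1-K}$ for each fixed $K<K_*$.*

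The proof is in the appendix. For these rods, no input with $\sup_t\|u\|_{L^2(t,t+1)}<\infty$ achieves $y\to1$. This includes the endpoint $8\lambda R=1$. The exact regulator equations have no solution with locally square integrable flux, because such a solution would keep $\Gamma_*$ bounded.

For $s=0$ the coefficient is a sawtooth. Theorem 8 then achieves an error $O(1/\log t)$ with polynomially growing effort, and an error $O(1/t)$ with exponentially growing effort. By Theorem 9, neither type of growth can be improved.

## 8 Concluding remarks

Time regularity of the PDE coefficients decides how much cooperative output regulation costs, but under (A1)–(A3) it is not needed for solvability. The design uses exact knowledge of the coefficients, including their future values, and no robustness to model errors is claimed. The settling time is independent of $t_0$ and of the accuracy, but is not shown to be arbitrarily small. The lower bounds concern the worst agent in each class. The best constant $K$ for $W^{s,\infty}$ remains open.

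## Appendix A. Proofs of lemmas and theorems

### Proof of Lemma 2

Part (a) is the standard variational theory. The boundary terms are absorbed using $|x(0)|^2+|x(1)|^2\le\delta\|x'\|^2+C_\delta\|x\|^2$.

For (b), the Neumann heat kernel $\mathcal G$ satisfies $\|\mathcal G(0,\cdot,t)\|\le Ct^{-1/4}$, $\mathcal G(0,0,t)\le Ct^{-1/2}$ and $\mathcal G(0,1,t)\le C$ for $t\le L$. Duhamel's formula and (a) give

$$
|x(0,t)|\le C(t-t')^{-1/4}\|x(t')\|+CD+C\int_{t'}^t(t-t'')^{-1/2}|x(0,t'')|\,dt''.
$$

The singular Gronwall inequality yields (b).

For (c) we use the following result of [19]. For the heat equation on a bounded interval with bounded measurable potential and Robin coefficients, every $L^2$ state can be steered to zero in any given time by an $L^2$ source on any given open subinterval. The norm of the source is at most $C$ times that of the state. Here $C$ depends only on the intervals, the time, $\lambda$ and the sup norms of the coefficients.

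First apply $U=0$. By (a), at some time before $t'+L/2$ the state has $H^1$ norm at most $C\|x(t')\|$. Reflect it evenly to $(0,2)$, impose a Neumann condition at $z=2$, and steer it to zero in time $L/2$ by a source in $(3/2,7/4)$.

The product of this solution with a smooth cutoff around $z=1$, supported in $(1/2,3/2)$, solves a heat equation with $H^1_0$ initial value and $L^2$ source. It therefore lies in $L^2H^2$. Hence $U=x'(1,\cdot)$ is a null control for (4) with $L^2$ norm at most $C\|x(t')\|$. The null control of minimal norm is linear in $x(t')$ and obeys the same bound.

Part (d) follows from the interior gradient estimate

$$
|X'(1,t)|\le C\sup\big(\tau|X|+\tau^{-1}|\dot X-\lambda X''|\big),
$$

where the supremum is over $|z-1|<1/\tau$ and the times in $(t-\tau^{-2},t]$. ∎

### A multiplier estimate

Fourier multipliers act in $t$. Write $\|\mathfrak m\|_A$ for the $L^1$ norm of the convolution kernel of $\mathfrak m(\omega)$. It bounds the operator norm on every $\mathcal B$. Let $\kappa(\omega)$ be the principal square root of $\mathrm i\omega/\lambda$, and put

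$$
\sigma(\omega)=\operatorname{Re}\kappa(\omega)=\sqrt{|\omega|/(2\lambda)} .
$$

Fix a smooth $\phi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $1\le\Delta\le\tau/2$ define $\chi_{\tau,\Delta}=\phi((\sigma-\tau)/\Delta)$. This filter equals $1$ for $\sigma\le\tau-\Delta$ and $0$ for $\sigma\ge\tau$.

**Lemma 10 (Multipliers).** *Let $\chi=\chi_{\tau,\Delta}$, $\zeta\ge0$, $\bar\zeta=\zeta+1/\tau$ and $\ell(\zeta)=1+(\Delta\bar\zeta)^{-1/4}$. Then*

$$
\|\chi\cosh\kappa\zeta\|_A+\tau\Big\|\chi\frac{\sinh\kappa\zeta}{\kappa}\Big\|_A\le C\ell(\zeta)e^{\tau\zeta},\qquad
\tau\Big\|(1-\chi)\frac{e^{-\kappa\zeta}}{\kappa}\Big\|_A\le C\ell(\zeta)e^{-(\tau-\Delta)\zeta}.
$$

*The kernels are real and depend continuously on $\zeta$ in $L^1$.*

*Proof.* We use the Carlson–Beurling inequality $\|\mathfrak m\|_A^2\le C\|\mathfrak m\|_2\|\partial_\omega\mathfrak m\|_2$, together with $|d\omega|=4\lambda\sigma\,d\sigma$.

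Let $\mathfrak m=\chi\cosh\kappa\zeta$. We have

$$
|\partial_\omega\cosh\kappa\zeta|=\frac{\zeta}{2\lambda}\Big|\frac{\sinh\kappa\zeta}{\kappa}\Big|\le C\zeta\min(\zeta,1/\sigma)e^{\sigma\zeta}.
$$

For $\sigma\le\tau/2$ use $\tau\zeta\le Ce^{(\tau-\sigma)\zeta/2}$. On $\sigma\le\tau$ this gives

$$
|\mathfrak m|\le e^{(\tau+\sigma)\zeta/2},\qquad |\partial_\omega\mathfrak m|\le C\tau^{-1}\big(\zeta+\Delta^{-1}1_{\{\sigma\ge\tau-\Delta\}}\big)e^{(\tau+\sigma)\zeta/2}.
$$

Since $\int_0^\tau e^{-(\tau-\sigma)\zeta}d\sigma\le2/\bar\zeta$, we obtain

$$
\|\mathfrak m\|_2^2\le C\tau\bar\zeta^{-1}e^{2\tau\zeta},\qquad \|\partial_\omega\mathfrak m\|_2^2\le C\tau^{-1}(\bar\zeta+\Delta^{-1})e^{2\tau\zeta}.
$$

This proves the bound for $\cosh$. The bound for $\sinh$ follows by integrating over $\zeta_1\in(0,\zeta)$ and using $\ell(\zeta_1)\le\ell(\zeta)(1+\tau(\zeta-\zeta_1))^{1/4}$.

Next let $\mathfrak m=(\chi_{2\tau,\tau}-\chi_{\tau,\Delta})e^{-\kappa\zeta}/\kappa$, which is supported in $\tau-\Delta\le\sigma\le2\tau$. There

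$$
|\mathfrak m|\le C\tau^{-1}e^{-\sigma\zeta},\qquad |\partial_\omega\mathfrak m|\le C\tau^{-2}\big(\bar\zeta+\Delta^{-1}1_{\{\sigma\le\tau\}}\big)e^{-\sigma\zeta}.
$$

The same computation gives $\|\mathfrak m\|_A\le C\tau^{-1}\ell(\zeta)e^{-(\tau-\Delta)\zeta}$. The remainder of $(1-\chi)e^{-\kappa\zeta}/\kappa$ is the sum over $n\ge1$ of the same pieces with $(\tau,\Delta)$ replaced by $(2^n\tau,2^{n-1}\tau)$. Their norms are at most $C2^{-n}\tau^{-1}e^{-\tau\zeta}$.

Each compactly supported piece is continuous in $\zeta$ with values in $H^1$, and the series converges uniformly. This gives continuity. The kernels are real because $\kappa(-\omega)=\overline{\kappa(\omega)}$. ∎

### Proof of Lemma 3

If no class is specified, take $\mathcal B=L^\infty$. By Leibniz's rule, $\|f_1f_2\|_{\mathcal B}\le C\|f_1\|_{\mathcal B}\|f_2\|_{\mathcal B}$. In the Gevrey case this uses $\sum_l\binom jl^{1-\alpha}\le3$. Put

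$$
\|X\|_{\tau,\mathcal B}=\operatorname*{ess\,sup}_{0<z<2}e^{-\tau z}\|X(z,\cdot)\|_{\mathcal B},
$$

and write $\|X\|_{\tau,\infty}$ when $\mathcal B=L^\infty$. Fix $\delta\in(0,1/2]$, let $\tau\ge1/\delta$, and use the two filters $\chi_\tau=\chi_{\tau,1}$ and $\bar\chi_\tau=\chi_{\tau,\delta\tau}$.

*Step 1: a solution operator.* For bounded $F(z,t)$, $G(t)$ and $\rho(t)$, define $X=\mathcal S_\tau(F,G,\rho)$ by

$$
\begin{aligned}
X(z)={}&\bar\chi_\tau\Big(\cosh(\kappa z)\rho+\frac{\sinh\kappa z}{\kappa}G\Big)-(1-\bar\chi_\tau)\frac{e^{-\kappa z}}{\kappa}G\\
&+\int_0^z\chi_\tau\frac{\sinh\kappa(z-\zeta)}{\kappa}F(\zeta)\,d\zeta-\int_0^2(1-\chi_\tau)\frac{e^{-\kappa|z-\zeta|}+e^{-\kappa(z+\zeta)}}{2\kappa}F(\zeta)\,d\zeta .
\end{aligned}\tag{12}
$$

At low frequencies this is the solution of the lateral Cauchy problem. At high frequencies it is the decaying solution of the Neumann problem on the half-line.

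In Lemma 10 we have $\ell\le1+\delta^{-1/4}$ for $\bar\chi_\tau$. For $\chi_\tau$ we have $\ell(\zeta)\le1+\zeta^{-1/4}$, which is locally integrable. Therefore $X\in C([0,2];\mathcal B)$ and

$$
\|X\|_{\tau,\mathcal B}\le C\|\rho\|_{\mathcal B}+\frac C\tau\big(\|G\|_{\mathcal B}+\|F\|_{\tau,\mathcal B}\big).\tag{13}
$$

For smooth compactly supported data, the Fourier transform in $t$ shows that

$$
X''-\dot X/\lambda=F,\qquad X'(0,t)=G.
$$

Bounded data are bounded almost-everywhere limits of such data. The functions (12) then converge boundedly and pointwise. The local energy estimate bounds them in $L^2H^1$ on compact subsets of $[0,2)\times\mathbb R$. So the two equations hold weakly for all bounded data.

*Step 2: the fixed point.* Equations (5) follow from

$$
\Pi=\mathcal S_\tau(F,G,\rho),\qquad F=(\Pi\Sigma-a\Pi-f)/\lambda,\qquad G=q\Pi(0,\cdot)+g.\tag{14}
$$

By (13), this map has Lipschitz constant at most $C/\tau$ in both $\|\cdot\|_{\tau,\mathcal B}$ and $\|\cdot\|_{\tau,\infty}$. Choose $\tau_0$ so that the constant is at most $1/2$ for $\tau\ge\tau_0$. The fixed point $\Pi_\tau\in C([0,2];\mathcal B)$ satisfies $\|\Pi_\tau\|_{\tau,\mathcal B}\le C$. Its data satisfy

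$$
\|F\|_{\tau,\mathcal B}+\|G\|_{\mathcal B}\le C_0,\tag{15}
$$

with $C_0$ independent of $\tau$.

*Step 3: the residual.* For any data satisfying (15), formula (12) gives

$$
X(0)-\rho=-(1-\bar\chi_\tau)\rho-\Big[(1-\bar\chi_\tau)\frac G\kappa+\int_0^2(1-\chi_\tau)\frac{e^{-\kappa\zeta}}{\kappa}F(\zeta)\,d\zeta\Big].
$$

By Lemma 10, the bracket has $\mathcal B$ norm at most $C/\tau$. Both terms have no spectrum in $(-\Omega_\tau,\Omega_\tau)$, where $\Omega_\tau=2\lambda(1-\delta)^2\tau^2$.

We use the Bohr–Favard inequality [20]: a bounded function $\varphi$ without spectrum in $(-\Omega,\Omega)$ satisfies $\|\varphi\|_\infty\le\frac\pi2\Omega^{-j}\|\varphi^{(j)}\|_\infty$ for every $j$. Consequently

$$
\|\varphi\|_\infty\le\frac{\pi\|\varphi\|_{\mathcal B}}{2W(\Omega)},\qquad W(\Omega)=\sup_j\varpi_j\Omega^j,
$$

and hence

$$
\|X(0)-\rho\|_\infty\le\|(1-\bar\chi_\tau)\rho\|_\infty+\frac{C}{\tau W(\Omega_\tau)}.\tag{16}
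$$

The kernel of $\bar\chi_\tau$ is $\tau^2\mathsf k(\tau^2t)$ for a fixed Schwartz function $\mathsf k$ of integral one. As $\rho$ is bounded and uniformly continuous, the right side of (16) is bounded and tends to zero. Let $E$ be a continuous, strictly decreasing majorant of it that tends to zero.

For class $W^{s,\infty}$, the Hölder condition gives $\|(1-\bar\chi_\tau)\rho^{(s)}\|_\infty\le C/\tau$. The Bohr–Favard inequality then allows $E(\tau)=C\tau^{-2s-1}$.

For class $G_{\alpha,R}$, the right side of (16) is at most $C/W(\Omega_\tau)$. With $\xi=(R\Omega)^{1/\alpha}$ we have $W(\Omega)=(\max_j\xi^j/j!)^\alpha$. Comparison with the exponential series gives

$$
\delta^\alpha e^{(1-\delta)\alpha\xi}\le W(\Omega)\le e^{\alpha\xi},\qquad \alpha\xi=(\sigma(\Omega)/K_*)^{2/\alpha}.\tag{17}
$$

Since $\sigma(\Omega_\tau)=(1-\delta)\tau$, a sufficiently small $\delta$ gives the stated $E$.

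*Step 4: two levels.* Let $F,G$ be the data of $\Pi_\tau$, and let $\tau'\ge\tau$. They satisfy (15) at level $\tau'$ as well. Put

$$
V=\mathcal S_{\tau'}(F,G,\rho)-\mathcal S_\tau(F,G,\rho).
$$

Step 3, applied at both levels, gives $\|V(0)\|_\infty\le2E(\tau)$. Now use the identities $\sinh\kappa z+e^{-\kappa z}=\cosh\kappa z$ and

$$
1_{\{\zeta<z\}}\sinh\kappa(z-\zeta)+\tfrac12\big(e^{-\kappa|z-\zeta|}+e^{-\kappa(z+\zeta)}\big)=\cosh(\kappa z)e^{-\kappa\zeta}.
$$

They turn (12) into

$$
V(z)=\cosh(\kappa z)\Big[(\bar\chi_{\tau'}-\bar\chi_\tau)\Big(\rho+\frac G\kappa\Big)+\int_0^2(\chi_{\tau'}-\chi_\tau)\frac{e^{-\kappa\zeta}}{\kappa}F(\zeta)\,d\zeta\Big].
$$

The multipliers in the bracket are supported in $\sigma\le\tau'$. With $\Delta=\min(\tau',2/z)\ge1$, it follows that $V(z)=\chi_{\tau'+\Delta,\Delta}\cosh(\kappa z)V(0)$. For this filter $\ell(z)\le1+2^{1/4}$, and $e^{\Delta z}\le e^2$. Lemma 10 therefore gives $\|V\|_{\tau',\infty}\le CE(\tau)$.

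Finally, let $\tilde F,\tilde G$ be the data of $\Pi_{\tau'}$. Then

$$
\Pi_{\tau'}-\Pi_\tau=\mathcal S_{\tau'}(\tilde F-F,\tilde G-G,0)+V.
$$

By Step 2, the first term has norm at most $\frac12\|\Pi_{\tau'}-\Pi_\tau\|_{\tau',\infty}$. This proves the last bound in (6). ∎

### Proof of Lemma 4

Let $\psi(t)=\operatorname{dist}(t,I_k)$ and $\gamma>0$. Consider (14) in $\|\cdot\|_{\tau,\infty}$, with $(f,g,\rho)$ replaced by $(\tilde f,0,0)$ and $a$ replaced by $a+\gamma\tau\dot\psi$. By (13), the Lipschitz constant is at most $1/2+C\gamma$. Fix $\gamma$, independently of $\tau$ and $k$, so that this is at most $3/4$. The fixed point $Y$ satisfies $|Y|\le Ce^{\tau z}$.

Since $\psi=0$ on the support of $\tilde f$, the function $Z_0=e^{-\gamma\tau\psi}Y$ satisfies

$$
\mathcal DZ_0=\tilde f,\qquad Z_0'(0,t)=qZ_0(0,t),\qquad |Z_0|\le Ce^{\tau(z-\gamma\psi(t))}.
$$

In particular $|Z_0(0,t)|\le C$, and $[Z_0]\le C\tau e^\tau$ by Lemma 2(d).

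Choose a cutoff $\vartheta(t)$ with $|\dot\vartheta|\le1$, equal to $1$ where $\psi\le1/\gamma$ and to $0$ where $\psi\ge1/\gamma+1$. Then $|\dot\vartheta Z_0|\le C$ for $0\le z\le1$.

Solve $\mathcal DZ_1=-\dot\vartheta Z_0$, $Z_1'(0,t)=qZ_1(0,t)$ on $(0,1)$ forward in time, starting from zero before the support of $\vartheta$. Use zero flux at $z=1$ until the end of this support, and then a null control of duration $h$. This is possible because the components of $Z_1e^{\Sigma(t-kh)}$ solve (4) on an interval of fixed length. Lemma 2(a)–(c) gives $|Z_1(0,t)|+[Z_1]\le C$.

The function $Z=\vartheta Z_0+Z_1$ has all the required properties, with $L=2h+1+1/\gamma$. ∎

### Proof of Theorem 8

Drop the agent index and put $\tilde x=x-x^*$. The function $x^*$ does not jump, because $X_k$ vanishes when its copy is created or discarded. Let $\tilde\theta=\sum_k\beta_k(\theta-\hat\theta_k)$. From (1), (7) and (10),

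$$
\begin{aligned}
\dot{\tilde x}&=\lambda\tilde x''+a\tilde x+f\tilde\theta,\qquad \tilde x'(0,t)=q\tilde x(0,t)+g\tilde\theta,\\
\tilde x'(1,t)&=U+g_3^\top P(v-\hat v),\qquad U|_{I_k}=\mathcal K_k\big((\tilde x-(x-\hat x))(kh)\big).
\end{aligned}\tag{18}
$$

The observer errors, the errors of the copies and (18) form a cascade in which the pulses do not occur. It can be solved successively, so the closed loop is well posed.

By Lemma 2(a), the evolution of $x_{\rm co}$ within a sampling interval is uniformly bounded. So is each update, by (3) and the bounds on $\mathcal K_k$ and $\mathcal L_k$. These bounds do not depend on $t_0$ or on the profiles.

Let $n$ be the least integer with $nh>t_0$. By Theorems 1 and 7, all observers are exact from $(n+N)h$ on. From $(n+N+2m)h$ on, all current copies equal $\theta$. On the next sampling interval, (18) is homogeneous and $U$ is the null control of $\tilde x$. Hence $x_{\rm co}=0$ from $(n+N+2m+1)h$ on. This proves (i) with $T=(N+2m+2)h+1$.

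For (ii), write

$$
\frac{e_y}{c}=\tilde x(0,t)+\sum_kX_k(0,t)(\hat\theta_k-\theta)+\Big(\sum_kX_k(0,t)-\rho\Big)\theta .
$$

The first two terms vanish for $t\ge t_0+T$. Before that time they are bounded by $C(t-t_0)^{-1/4}\|x_{\rm co}(t_0)\|$, by Lemma 2(b), (i) and the first bound in (8). The second bound in (8) handles the last term.

For (iii), let $t\ge t_0+T$, so that $x=\sum_kX_k\theta$. A bounded number of pulses is active on $[t,t+1]$, and each of them has $(k+m+1)h\le t+T$. By (8),

$$
\|x(t)\|+\|x'(1,\cdot)\|_{L^2(t,t+1)}\le C\,\Gamma(\epsilon(t+T))|\theta(t)|.
$$

Lemma 2(a) gives the same bound for $\|x(1,\cdot)\|_{L^2(t,t+1)}$, and the boundary condition in (1) then gives it for $u$. The statements about Table 1 follow from Theorem 5. ∎

### Proof of Theorem 9

Write $\check\varphi(\omega)=\int\varphi(t)e^{\mathrm i\omega t}dt$ and $q=\sum_n\hat q(n)e^{\mathrm int}$. Consider a solution of (11) on $I$ with $|y-1|\le\epsilon$.

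*Step 1: a test function.* Convolve $1_{[0,2\pi]}$ with a bump of Gevrey order $3/2$ and integral one, supported in $(0,2\pi)$. Translate the result to obtain a function $B$ supported in $I$. It satisfies $\check B(0)=2\pi$, $\check B(n)=0$ for integers $n\ne0$, and $|\check B(\xi)|\le Ce^{-|\xi|^{2/3}/C}$.

For a large integer $\nu$ and an integer $1\le\Delta\le\nu/2$, put $\Lambda_n=\max(0,1-|n-\nu|/\Delta)$ and

$$
\vartheta(t)=B(t)\sum_n\frac{\Lambda_ne^{-\mathrm int}}{\cosh\kappa(n)},\qquad
\psi(z,t)=\sum_{j\ge0}\frac{(1-z)^{2j}}{(2j)!}\frac{\vartheta^{(j)}(t)}{(-\lambda)^j}.
$$

This is the power series of [21] for the adjoint equation. It converges with all derivatives because $\vartheta$ has Gevrey order $3/2$. Its sum is supported in $I$ in time and satisfies

$$
-\dot\psi=\lambda\psi'',\qquad \psi(1,t)=\vartheta,\qquad \psi'(1,t)=0,\qquad \check\psi(z,\omega)=\cosh(\kappa(\omega)(1-z))\check\vartheta(\omega).
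$$

In particular $\int\psi'(0,t)\,dt=0$, and $\check\psi(0,n)=2\pi\Lambda_n$ for all integers $n$. Green's formula gives

$$
\int u\vartheta\,dt=\int y\,\big(q\psi(0,t)-\psi'(0,t)\big)dt=2\pi\sum_n\Lambda_n\hat q(n)+\int(y-1)\big(q\psi(0,t)-\psi'(0,t)\big)dt .\tag{19}
$$

*Step 2: the remainder.* We claim that

$$
\|\psi(0,\cdot)\|_{L^1}+\nu^{-1/2}\|\psi'(0,\cdot)\|_{L^1}\le C.\tag{20}
$$

Let $\mathfrak m=\cosh\kappa$ for the first function and $\mathfrak m=-\nu^{-1/2}\kappa\sinh\kappa$ for the second. Each then equals

$$
\frac1{2\pi}\int\check B(\xi)e^{-\mathrm i\xi t}\sum_n\Lambda_nr_n(\xi)e^{-\mathrm int}\,d\xi,\qquad r_n(\xi)=\frac{\mathfrak m(n+\xi)}{\cosh\kappa(n)} .
$$

For $\nu/2\le n\le3\nu/2+1$, subadditivity of $\sigma$ gives $|r_n|\le C(1+|\xi|)^{1/2}e^{\sigma(\xi)}$.

If $|\xi|\le\nu/4$, the logarithmic derivative of $r_n$ with respect to $n$ is $O((1+|\xi|)/\nu)$. Indeed, $\partial_\omega\kappa(n+\xi)-\partial_\omega\kappa(n)=O(|\xi|\nu^{-3/2})$, the factors $\tanh\kappa$ and $\coth\kappa$ are exponentially close to $1$, and the prefactor $\kappa$ contributes $O(1/\nu)$. If $|\xi|>\nu/4$, use $1\le4|\xi|/\nu$ instead. In both cases

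$$
|r_n|+\nu|r_{n+1}-r_n|\le A(\xi):=C(1+|\xi|)^{3/2}e^{\sigma(\xi)} .
$$

Thus the coefficients $\Lambda_nr_n$ are $O(A)$, their first differences are $O(A/\Delta)$, and only $O(\Delta)$ of them are nonzero. Split $(-\pi,\pi)$ at $|t|=1/\Delta$. Apply the Cauchy–Schwarz inequality and Parseval's identity to the trigonometric sum on the inner part, and to its product with $1-e^{\mathrm it}$ on the outer part. This bounds the $L^1$ norm of the sum over a period by $CA(\xi)$. Since $A\check B$ is integrable and $\psi$ is supported in $I$, (20) follows.

We also have $\|\vartheta\|_{L^2}\le C\Delta e^{-\sigma(\nu-\Delta)}$. Put $D_\nu=|\sum_n\Lambda_n\hat q(n)|$. By (19) and (20), for a suitable constant $C_2$,

$$
C_2\sqrt\nu\,\epsilon\le D_\nu\quad\Longrightarrow\quad \Gamma_*(\epsilon)\ge\frac{D_\nu}{C\Delta}\,e^{\sigma(\nu-\Delta)} .\tag{21}
$$

*Step 3: Sobolev classes.* Let $\hat q(n)=(\mathrm in)^{-s-1}$ for $n\ne0$, and $\hat q(0)=0$. Then $q$ is real and $q^{(s)}$ is a sawtooth, so $q\in W^{s,\infty}$. For even $\nu$ and $\Delta=\nu/2$ we have $D_\nu\ge\nu^{-s}/C$. Hence (21) applies with $\nu$ comparable to a small multiple of $\epsilon^{-2/(2s+1)}$. It gives $\Gamma_*\ge C^{-1}\nu^{-s-1}e^{\sqrt\nu/C}$, which proves (a).

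*Step 4: Gevrey classes.* Let $A_n=n^{-1/4}$ if $n$ is a power of two, and $A_n=n^{-2}$ otherwise. Put

$$
q(t)=\sum_{n\ge1}\frac{A_n}{W(n)}\cos nt .
$$

Since $\|\cos(n\,\cdot)\|_{\mathcal B}=W(n)$ and $\sum_nA_n<\infty$, we have $q\in G_{\alpha,R}$. Take $\Delta=1$, so that $D_\nu=A_\nu/(2W(\nu))$.

Given $0<K'<K_*$, choose $\nu$ with $\sigma(\nu)=K'(\log\frac1\epsilon)^{\alpha/2}+O(1)$. By (17), $W(\nu)\le C\epsilon^{-(K'/K_*)^{2/\alpha}}$. So the hypothesis of (21) holds for small $\epsilon$, and in particular $D_\nu\ge\epsilon$. Therefore

$$
\Gamma_*(\epsilon)\ge C^{-1}\epsilon\,\exp\big(K'(\log\tfrac1\epsilon)^{\alpha/2}\big).
$$

Taking $K<K'<K_*$ proves (b) and (c).

It remains to show that $\Gamma_*\to\infty$ when $\alpha=2$ and $K_*=1$. Stirling's formula gives $\max_j\xi^j/j!\le Ce^\xi/\sqrt\xi$, and hence $W(\nu)\le C\nu^{-1/2}e^{\sigma(\nu)}$. For each large power of two $\nu$, the hypothesis of (21) holds once $\epsilon$ is small enough. Thus $\liminf_{\epsilon\to0}\Gamma_*(\epsilon)\ge\nu^{1/4}/C$. Letting $\nu\to\infty$ completes the proof. ∎
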